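\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}

\newcommand{\A}{\ensuremath{\mathcal{A}}}
\newcommand{\midp}{\ensuremath{\mathsf{mid}_p}}
\newcommand{\midinf}{\ensuremath{\mathsf{mid}^{\uparrow\infty}}}
\newcommand{\midone}{\ensuremath{\mathsf{mid}_{\downarrow 1}}}
\newcommand{\strictinf}{\ensuremath{\mathsf{strict}^{\uparrow\infty}}}
\newcommand{\strictone}{\ensuremath{\mathsf{strict}_{\downarrow 1}}}
\newcommand{\lexinf}{\ensuremath{\mathsf{lex}_\infty}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Characterization of\\[4pt] Strict $L_\infty$ Isotonic Regression}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent \textbf{Abstract:~}
Weighted data on a finite dag can have many $L_\infty$ isotonic regressions.
Stout showed that an algorithm for choosing one, if it is monotonic and preserves level set trimming, must choose the strict regression, the limit of the $L_p$ regressions as $p \to \infty$.
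We give a short direct proof.
It changes the data once and compares the algorithm with the $L_p$ regression at a finite $p$.
No property of the strict regression is needed, not even its existence.
The same proof gives the corresponding theorem for $L_1$.
\bigskip

\section{Introduction} \label{sec:Intro}

Let $G=(V,E)$ be a finite dag.
A real function on $V$ is \textit{isotonic} if it never decreases along an edge.
Given data $f\colon V \to \mathbb{R}$ and positive weights $w$, an \textit{$L_\infty$ isotonic regression} is an isotonic $g$ minimizing
$$
\max_{u \in V}\, w(u)\,|g(u)-f(u)| .
$$
There are usually many minimizers.
A natural choice among them is the strict regression, the limit of the $L_p$ isotonic regressions as $p \to \infty$.
Stout~\cite{Strict} showed that it minimizes the sorted errors lexically, and algorithms for it appear in~\cite{KRS,Strict,Best}.
Theorem~1 of~\cite{Best} singles it out by two properties: raising the data never lowers the regression, and the value on each level set is the $L_\infty$ mean of the data there.
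This paper gives a simpler proof of that theorem.

The proof in~\cite{Best}, the only earlier one we know of, is by contradiction.
It selects a level set of largest error on which the algorithm and the strict regression disagree, splits into cases, and passes through three successive modifications of the data.
Along the way it uses the behavior of the strict regression under trimming and its optimality on parts of level sets, facts which rest on~\cite{Strict}.

We keep one idea from its last step, which is to raise part of the data to a constant and apply monotonicity.
We make the constant so large that the algorithm's output splits in two, and we make the cut along a sublevel set of the $L_p$ regression for a finite $p$.
All that is then needed about this regression is the sign of one derivative.
That first-order condition and the use of a sublevel set are familiar from the max-min formulas for isotonic regression~\cite{BBBB,RW}; see~\cite{CG} for a recent treatment.
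The formulas themselves are not used.

Section~\ref{sec:definitions} fixes the terminology, Section~\ref{sec:Linfty} contains the proof, Section~\ref{sec:L1} applies it to $L_1$, and Section~\ref{sec:Conclude} has final remarks.
For completeness, the Appendix proves the known equality of the strict and lex regressions and treats a second way of defining trimming.

\section{Definitions} \label{sec:definitions}

The weights $w$ are arbitrary but fixed, and are omitted from the notation.
For $1<p<\infty$ the cost of using the value $x$ at vertex $u$ is
$$
e_u(x) = w_p(u)\,|x-f(u)|^p .
$$
Two conventions are in use: $w_p=w^p$, as in~\cite{KRS}, which gives the weighted $L_\infty$ error in the limit, and $w_p=w$, as in~\cite{Best}.
The proof is the same for both.
The derivative $e_u'$ exists everywhere and is strictly increasing.

The \textit{$L_p$ isotonic regression} $g_p$ is the unique isotonic function minimizing $\sum_{u \in V} e_u(g_p(u))$.
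For nonempty $S \subseteq V$, the \textit{$L_p$ mean} $\midp(S)$ is the number minimizing $\sum_{u \in S} e_u$, that is, the unique zero of $\sum_{u \in S} e_u'$.
Set
$$
\strictinf(f) = \lim_{p \to \infty} g_p, \qquad\qquad \midinf(S) = \lim_{p \to \infty} \midp(S).
$$
The second limit is the usual $L_\infty$ mean.
It exists because the $L_p$ means stay in the range of the data, where $(\sum_{u \in S} e_u(x))^{1/p}$ converges uniformly to a function with a unique minimizer.
This function is $\max_{u \in S} w(u)|x-f(u)|$, without the factor $w(u)$ if $w_p=w$.

The \textit{level sets} of an isotonic function $h$ are the weakly connected components that remain after deleting every edge whose ends have different values of $h$.
An \textit{$L_\infty$ isotonic regression algorithm} \A\ on $G$ assigns to each $f$ an $L_\infty$ isotonic regression $\A(f)$.
Following~\cite{Best},
\begin{itemize}
\item \A\ is \textit{monotonic} if $f_1 \leq f_2$ pointwise implies $\A(f_1) \leq \A(f_2)$ pointwise;
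\item \A\ \textit{preserves level set trimming} if, for every $f$, the value of $\A(f)$ on each of its level sets $L$ is $\midinf(L)$.
\end{itemize}

\section{$L_\infty$} \label{sec:Linfty}

\begin{theorem}[Stout~\cite{Best}] \label{thm:main}
Let \A\ be an $L_\infty$ isotonic regression algorithm on a finite dag $G$.
If \A\ is monotonic and preserves level set trimming, then $\A(f)=\strictinf(f)$ for every $f$.
\end{theorem}

\noindent\textbf{Proof:}
Fix $f$, a vertex $v$, and $p \in (1,\infty)$.
Let $c=g_p(v)$ and $D=\{u : g_p(u) \leq c\}$.
For $M \geq \max |f|$, let $F$ equal $f$ on $D$ and $M$ off $D$, and let $h=\A(F)$.

The function equal to $0$ on $D$ and $M$ off $D$ is isotonic, and its $L_\infty$ error for the data $F$ does not depend on $M$.
The error of $h$ is no larger, so $|h-F|$ is bounded independently of $M$.
We may therefore fix $M$ so large that every value of $h$ off $D$ exceeds every value of $h$ on $D$.

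Let $L$ be a level set of $h$ with value $\max_D h$.
Then $L \subseteq D$, so $F=f$ on $L$.
Since $f \leq F$ and $v \in D$, the two hypotheses give
\begin{equation} \label{eq:A}
\A(f)(v) \;\leq\; h(v) \;\leq\; \max_D h \;=\; \midinf(L).
\end{equation}

An edge from $L$ into $D$ ends at a vertex where $h$ is again $\max_D h$, so it ends in $L$.
Thus every edge leaving $L$ leaves $D$, and $g_p$ strictly increases along it.
Hence $g_p$ stays isotonic when a small positive constant is added to it on $L$.
By the optimality of $g_p$, and because $g_p \leq c$ on $L$,
$$
0 \;\leq\; \sum_{u \in L} e_u'(g_p(u)) \;\leq\; \sum_{u \in L} e_u'(c).
$$
Therefore $\midp(L) \leq c = g_p(v)$.
Together with~(\ref{eq:A}) this gives
$$
\A(f)(v)-g_p(v) \;\leq\; \delta_p, \qquad\mbox{where}\quad
\delta_p = \max_{\emptyset \neq S \subseteq V} \big|\midinf(S)-\midp(S)\big| .
$$

Reversing the edges and negating all data and regression values preserves the hypotheses, so also $g_p(v)-\A(f)(v) \leq \delta_p$.
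There are only finitely many sets $S$, so $\delta_p \to 0$ as $p \to \infty$, and $g_p \to \A(f)$.
\hfill $\Box$
\bigskip

As in~\cite{Best}, it follows that $\A(f)$ is also the lex regression $\lexinf(f)$, since the strict and lex regressions coincide (see~\cite{Strict} or the Appendix).

\section{$L_1$} \label{sec:L1}

Take $w_p=w$, and let $\strictone(f)$ and $\midone(S)$ be the limits of $g_p$ and $\midp(S)$ as $p$ decreases to $1$.
The latter exists and is Jackson's median~\cite{Jackson}; its weighted form is given in~\cite[Sec.~4.1]{Best}.

\begin{theorem} \label{thm:L1}
Suppose that for every $f$, $\A(f)$ minimizes $\sum_{u \in V} w(u)|g(u)-f(u)|$ among isotonic functions $g$, and has value $\midone(L)$ on each of its level sets $L$.
If \A\ is monotonic, then $\A(f)=\strictone(f)$ for every $f$.
\end{theorem}

\noindent\textbf{Proof:}
In the proof of Theorem~\ref{thm:main}, the $L_1$ error of the function equal to $0$ on $D$ and $M$ off $D$ is also independent of $M$.
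So $|h-F|$ is again bounded independently of $M$.
The rest is unchanged, with \midone\ in place of \midinf\ and $p \searrow 1$ in place of $p \to \infty$.
\hfill $\Box$

\section{Conclusion} \label{sec:Conclude}

Monotonicity and the values on level sets force an algorithm to be within $\delta_p$ of the $L_p$ regression, so the theorem reduces to the convergence of finitely many means.
Optimality of \A\ was used only to keep $|h-F|$ bounded as $M$ grows, and optimality in any norm would serve.
Some such assumption is needed.
On a connected dag, the map which returns the constant $\midinf(V)$ is monotonic and has the required value on its one level set.

The argument depends on convexity and does not extend to $L_0$.
We note that the identity $\mathsf{strict}^{\uparrow 0}=\mathsf{lex}_0$ asserted in~\cite[Sec.~5]{Best}, which is independent of Theorem~\ref{thm:main}, does not hold as stated.
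For the data $11, 8, 5, 2, 0$ considered there, $\mathsf{lex}_0$ is the constant $2$.
The constants $2$ and $5$ each have one zero error.
After these are cancelled, the sums of $p$th powers to be maximized are $4+p\ln 324+O(p^2)$ and $4+p\ln 270+O(p^2)$ respectively, so $5$ is better for all negative $p$ near $0$.

\section*{Appendix}

Neither of the following facts is used in the proofs above.

\paragraph{Strict and lex.}
Write $w_p=b\,a^p$, where $(a,b)$ is $(w,1)$ or $(1,w)$ according to the convention.
Let $N_g(\alpha)$ be the sum of $b(u)$ over the vertices with $a(u)|g(u)-f(u)| \geq \alpha$.
Say that $g$ \textit{precedes} $h$ if, for some $\alpha>0$, $N_g(\alpha)<N_h(\alpha)$ while $N_g=N_h$ above $\alpha$.
For $(w,1)$ this is the lexical comparison of the weighted errors sorted in decreasing order, and for $(1,w)$ it is the weighted ordering of~\cite{Best}.
The regression $\lexinf(f)$ is the isotonic function preceding all others.
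That it equals $g=\lim_{p\to\infty} g_p$ is due to Stout~\cite{Strict}, and the analogue for linear subspaces goes back to Descloux~\cite{Descloux}.
Here is a proof by a standard perturbation.

Let $h \neq g$ be isotonic, let $X=\{u : g(u) \neq h(u)\}$, and put $R(k)=\max_{u \in X} a(u)|k(u)-f(u)|$ for any function $k$.
If $R(g)<R(h)$ then $g$ precedes $h$, with $\alpha=R(h)$.
Otherwise $k=(g+h)/2$ has $R(k)<R(g)$, since $|s+t|/2<\max\{|s|,|t|\}$ whenever $s \neq t$.
The functions $k_p=g_p+(h-g)/2$ converge to $k$.
They are isotonic for large $p$: along an edge where $g$ is constant neither $g_p$ nor $h-g$ decreases, and along any other edge $k$ strictly increases.
Off $X$ we have $k_p=g_p$, while the $p$th roots of their total costs on $X$ tend to $R(k)$ and $R(g)$.
So $k_p$ costs less than $g_p$ for large $p$, which is impossible.

\paragraph{Trimming as invariance.}
To \textit{trim} $f$ on a level set of $\A(f)$ is to replace the data there by the regression value.
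The proof in~\cite{Best} uses the property that trimming leaves $\A(f)$ unchanged.
With $w_p=w^p$ this property implies the one in Section~\ref{sec:definitions}, so Theorem~\ref{thm:main} also holds if it is taken as the definition.

To see this, let $L$ be a level set of $\A(f)$ with value $c$, and trim on all the other level sets.
Then $\A(f)$ is optimal for the trimmed data and has no error off $L$.
Its value on $L$ can be moved slightly in either direction while keeping it isotonic.
So $c$ is a local, and hence global, minimizer of the convex function $\max_{u \in L} w(u)|x-f(u)|$, that is, $c=\midinf(L)$.

\begin{thebibliography}{9}

\bibitem{BBBB}
R.E. Barlow, D.J. Bartholomew, J.M. Bremner and H.D. Brunk,
\textit{Statistical Inference under Order Restrictions}, Wiley, 1972.

\bibitem{CG}
S. Chatterjee and D. Ghoshal,
``Pointwise minmax representations for total variation denoising on graphs'',
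arXiv:2611.25287 (2026).

\bibitem{Descloux}
J. Descloux,
``Approximations in $L^p$ and Chebyshev approximations'',
\textit{J. Soc. Indust. Appl. Math.} 11 (1963), 1017--1026.

\bibitem{Jackson}
D. Jackson,
``Note on the median of a set of numbers'',
\textit{Bull. Amer. Math. Soc.} 27 (1921), 160--164.

\bibitem{KRS}
R. Kyng, A. Rao and S. Sachdeva,
``Fast, provable algorithms for isotonic regression in all $\ell_p$-norms'',
arXiv:1507.00710 (2015).

\bibitem{RW}
T. Robertson and F.T. Wright,
``Algorithms in order restricted statistical inference and the Cauchy mean value property'',
\textit{Ann. Statist.} 8 (1980), 645--651.

\bibitem{Strict}
Q.F. Stout,
``Strict $L_\infty$ isotonic regression'',
\textit{J. Optim. Theory Appl.} 152 (2012), 121--135.

\bibitem{Best}
Q.F. Stout,
``Best $L_p$ isotonic regressions, $p \in \{0,1,\infty\}$'',
arXiv:2306.00269 (2023).

\end{thebibliography}

\end{document}
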